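\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A fast inverse square root algorithm\\ without multiplications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study straight-line programs on $w$-bit words which use only addition, subtraction, fixed shifts, bitwise logic and precomputed constants. We prove that the correctly rounded inverse square root in precision $p$ can be computed with $O(\log p)$ such instructions if $w\ge p\log^{\varepsilon}p$ for a fixed $\varepsilon>0$, and with $O(\log p\,\log\log\log p)$ instructions for every $w\ge p$. The same bounds hold for the square root and for division. The first bound is optimal up to a constant factor, because $(\frac12-o(1))\log_2p$ instructions are necessary for every word length. As a part of the construction we multiply two words with $O(\log w)$ instructions, which closes the gap left by Brodnik, Miltersen and Munro in 1997. The results are asymptotic and give no gain in single or double precision.
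\end{abstract}

\noindent{\bf Keywords}: inverse square root; magic constant; Newton-Raphson method; multiplierless arithmetic; word-level parallelism

\section{Introduction}

The inverse square root is needed whenever a vector is normalized, and so it is evaluated very often in graphics, signal processing and simulation. The best known method which does without a look-up table is the following code \cite{Lomont,MWHHC}.
\begin{tabbing}
00000\=000\=000\=\kill
\>\textit{1.}\>\textbf{float} InvSqrt(\textbf{float} x)\{\\
\>\textit{2.}\>\>\textbf{int} i = R $-$ (*(\textbf{int}*)\&x $>>$ 1);\\
\>\textit{3.}\>\>\textbf{float} y = *(\textbf{float}*)\&i, h = 0.5f*x;\\
\>\textit{4.}\>\>\textbf{for} (\textbf{int} j = 0; j $<$ 2; j++) y = y*(1.5f $-$ h*y*y);\\
\>\textit{5.}\>\>\textbf{return} y; \}
\end{tabbing}
Line \textit{2} yields almost five correct bits from one shift, one subtraction and a ``magic constant'' $R$. Each Newton-Raphson correction in line \textit{4} roughly doubles the number of correct bits and costs three multiplications. Walczyk, Moroz and Cie\'sli\'nski \cite{WMC} showed that further constants, placed inside the corrections, reduce the error about seven times at the same cost. Day \cite{Day} determined optimal constants for polynomial corrections of any degree. With corrections of a fixed degree, $p$ correct bits take a number of multiplications of order $\log p$.

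The applications suggested in \cite{WMC} are microcontrollers and FPGAs. There a multiplication may be much more expensive than a shift or an addition, or may not be available at all. It is therefore natural to ask how far one can get with magic constants and cheap instructions alone.

Digit recurrences \cite{EL} need $O(p)$ such instructions. Constant time is possible with tables of size exponential in the word length $w$ \cite{GJ}, but tables are what the code above is meant to avoid. The closest earlier work is that of Brodnik, Miltersen and Munro \cite{BMM}. They multiplied two words with $(\log w)^{1+o(1)}$ additions, shifts and bitwise instructions, and proved that $\Omega(\log w)$ are necessary. Together with the Newton-Raphson method this gives $(\log w)^{2+o(1)}$ instructions for the inverse square root. The high-order corrections of Reif and Tate \cite{RT} reduce the number of successive corrections in division circuits to $O(\log\log p)$. To reach a logarithmic total, however, the number of rounds of long arithmetic has to be bounded, and each round has to cost $O(\log w)$. Results on circuits or Turing machines \cite{BCH,HH} do not provide this, because a shift moves all bits of a word by the same distance.

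In this paper we prove the following bounds for straight-line programs of additions, subtractions, fixed shifts and bitwise instructions with precomputed constants.
\begin{itemize}
\item Two $w$-bit integers can be multiplied with $O(\log w)$ instructions (Theorem~\ref{th-mult}).
\item The correctly rounded inverse square root, square root and quotient in precision $p$ take $O(\log p)$ instructions if $w\ge p\log^\varepsilon p$ for a fixed $\varepsilon>0$. For every $w\ge p$ they take $O(\log p\log\log\log p)$ instructions (Theorem~\ref{th-main}).
\item Each of these operations requires $(\frac12-o(1))\log_2p$ instructions in precision $p$, whatever the word length and the constants (Theorem~\ref{th-low}).
\end{itemize}
Thus, on words slightly longer than the significand, one needs no more instructions without a multiplier, up to a constant factor, than the Newton-Raphson method needs with one. For $w=p$ our bounds for the inverse square root still differ by the factor $\log\log\log p$.

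Both upper bounds rest on the fact that an oversampled trigonometric polynomial can be interpolated locally. For multiplication we use it to pass to a Fourier transform in many dimensions. This idea is due to Harvey and van der Hoeven \cite{HH}, although our reduction differs from theirs. For the inverse square root we use it to convert an integer into its residues modulo small primes, and back, with $O(\log w)$ instructions. Almost all corrections can then be made on the residues.

\section{Elementary instructions. Basic tools}
\label{tools}

An \emph{instruction} is a bitwise AND, OR or XOR, a logical shift by a fixed distance, or an addition or subtraction modulo $2^w$. Its operands are inputs, earlier results or constants. A program is a sequence of instructions, and its \emph{cost} is its length. The program and its constants may depend on $w$ and $p$. All programs below can be constructed in time polynomial in $w$. Logarithms are binary, $e(\theta)=\exp(2\pi i\theta)$, and $w$ and $p$ are assumed large. For a polynomial $f$ we denote by $\|f\|_1$ the sum of the moduli of its coefficients.

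We use three standard facts, see \cite[Section 7.1.3]{Knuth}.
\begin{itemize}
\item[(P1)] A bounded number of words can act as one \emph{register} of $O(w)$ bits, with constant slowdown. We take its length to be a power of two.
\item[(P2)] A register divided into \emph{fields} of $b$ bits can act as a row of $b$-bit machines executing the same program, with constant slowdown. The constants may differ from field to field.
\item[(P3)] Comparisons and conditional assignments cost $O(1)$, since subtracting a bit from zero turns it into a mask.
\end{itemize}

The binary digits of the position of a bit in a register will be called \emph{address digits}. If $H$ is a set of $h$ address digits, an \emph{$H$-fibre} is a set of $2^h$ positions whose other address digits have fixed values.

\begin{lemma}\label{route}
The following operations cost $O(h)$. The permutation or circuit may depend on the fibre.

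{\rm(a)} A fixed permutation of the bits inside every $H$-fibre.

{\rm(b)} The evaluation, in every $H$-fibre, of a Boolean circuit of fan-in two and depth $g$, with at most $m$ inputs and $m$ outputs at prescribed positions of the fibre. Here $m$ is a power of two and $m^22^g\le2^h$.
\end{lemma}

\begin{proof}
(a) The Bene\v s network writes the permutation as $2h-1$ stages. Each stage exchanges selected pairs of positions which differ in one given address digit, and needs two shifts, one mask and three XORs \cite{Knuth}.

(b) Unfold the circuit into $m$ complete binary trees of depth $g$. Move the inputs to the first $m$ positions of the fibre and clear the others. Make $m2^g$ copies of the inputs by repeated doubling, and use (a) to give each leaf its input from a separate copy. One level of all the trees now costs $O(1)$: a shift aligns the two arguments $u,v$ of every gate, and every gate has the form $c_0\oplus c_1u\oplus c_2v\oplus c_3uv$ with constant masks $c_i$. The outputs are placed by (a).
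\end{proof}

In particular, any fixed rearrangement of a whole register costs $O(\log w)$. We call this \emph{routing}. Part (b) will be combined with the theorem of Beame, Cook and Hoover \cite{BCH}: iterated sums, iterated products and division with remainder of integers of total length $m$ have circuits of depth $O(\log m)$, constructible in polynomial time. These operations therefore cost $O(\log m)$ in fibres whose size is a sufficiently large fixed power of $m$.

\begin{lemma}\label{carry}
Let integers $0\le c_j<2^\beta$, $0\le j<n$, be stored in a register, where $n\beta=O(w)$ and $b\le\beta=O(nb)$. Then computing $\sum_jc_j2^{bj}$ costs $O(\log w)$.
\end{lemma}

\begin{proof}
Write $c_j=\sum_sc_{js}2^{bs}$ with $b$-bit digits $c_{js}$. The $\lceil\beta/b\rceil$ numbers $\sum_jc_{js}2^{b(j+s)}$ have $O(nb)$ bits each. One routing forms them side by side in $O(n\beta)$ bits. We add them in a binary tree, with $O(1)$ instructions per level.
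\end{proof}

Complex numbers will be held in fixed point, in fields whose length is a power of two. We often apply a chain of $O(w)$ fixed matrices, of order $O(w)$, to data bounded by $2^{\beta}$, where $\beta\ge\log w$. Suppose that the product of the numbers $\max(1,\|A\|_\infty)$ over the matrices $A$ of the chain is $2^{O(\beta)}$. An error made at any stage is then amplified at most $2^{O(\beta)}$ times. Hence $O(\beta)$ bits for the data and the matrix entries prevent overflow and keep the total round-off error below $2^{-\beta}$. Below we only check this condition on the norms.

\section{A local interpolation formula}

We need the sampling formula with a Gaussian factor, in a form close to that of \cite{Qian}. Let $0<\eta\le\frac12$ and let $K$ be an integer with $K\eta\ge1$. Put $c=(1-\eta)/2$, $\sigma^2=2K/\eta$ and
\begin{equation}
\kappa(u)=e(cu)\,\frac{\sin\pi u}{\pi u}\,\exp(-\pi u^2/\sigma^2),\qquad \delta=\exp(-\pi K\eta/2).
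\end{equation}
Then $|\kappa|\le1$, and for every real $u$
\begin{equation}\label{tail}
\sum_{k\in\mathbb Z,\ |u-k|>K}|\kappa(u-k)|\le\frac{2\delta}{\pi K}\sum_{j\ge0}\exp(-\pi\eta j)\le\frac{2\delta}{\pi K\eta}\le\delta .
\end{equation}
The Fourier transform of $\kappa$ is
\begin{equation}\label{hat}
\hat\kappa(\omega)=\int\kappa(u)e(-\omega u)\,du=\int_{\omega-c-1/2}^{\omega-c+1/2}\sigma\exp(-\pi\sigma^2s^2)\,ds .
\end{equation}
The Gaussian on the right has mass $1$, of which at most $\delta$ lies outside $[-\eta/2,\eta/2]$. Hence $\hat\kappa\ge0$, $\sum_{l\in\mathbb Z}\hat\kappa(\omega+l)=1$, and $\hat\kappa(\omega)\ge1-\delta$ for $0\le\omega\le1-\eta$. For such $\omega$, Poisson's formula shows that
\[
\sum_{k\in\mathbb Z}\kappa(u-k)e(\omega k)=e(\omega u)\sum_{l\in\mathbb Z}\hat\kappa(\omega+l)e(lu)
\]
differs from $e(\omega u)$ by at most $2\delta$. Now let $f(\theta)=\sum_{0\le j\le(1-\eta)t}f_je(j\theta)$, and let $I$ be any set of integers containing all $k$ with $|u-k|\le K$. Taking $\omega=j/t$ and using \eqref{tail}, we obtain
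\begin{equation}\label{interp}
\Bigl|f(u/t)-\sum_{k\in I}\kappa(u-k)f(k/t)\Bigr|\le3\delta\|f\|_1 .
\end{equation}

We also need a short Fourier expansion of the kernel:
\begin{equation}\label{short}
\Bigl|\kappa(u)-\frac1{4K}\sum_{|q|<8K}\hat\kappa\Bigl(\frac q{4K}\Bigr)e\Bigl(\frac{qu}{4K}\Bigr)\Bigr|\le2\delta\qquad(|u|\le2K).
\end{equation}
Indeed, with all integers $q$ included, the second term equals $\sum_l\kappa(u+4Kl)$. The terms with $l\ne0$ contribute at most $\delta$ by \eqref{tail}. For the omitted $q$ in one residue class modulo $4K$, the intervals of integration in \eqref{hat} do not overlap and avoid $(-1,1)$. Thus the omitted $q$ also contribute at most $\delta$ in total.

\section{Algorithm \textit{Mult}}
\label{mult}

We start from the reduction of multiplication to the discrete Fourier transform (DFT) \cite{SS}. The factors are cut into digits of $b=\lceil\log w\rceil$ bits, which are routed into fields of $O(\log w)$ bits. Two DFTs of length $O(w/b)$, a pointwise product, an inverse DFT and rounding give the convolution of the digits. Lemma~\ref{carry} then gives the product.

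Up to a permutation, the radix-2 algorithm writes a DFT of length $2^h$ as $h$ stages. A stage consists of butterflies $(u,v)\mapsto(u+v,u-v)$ along one address digit, which cost $O(1)$, followed by a diagonal matrix. If the fields are multiplied by the school method, the diagonal matrix costs $O(\log w)$, and the product of two words costs $O(\log^2w)$. We apply this preliminary bound to the small machines of (P2). It shows that fields of length $(\log w)^{O(1)}$ can all be multiplied at once at the cost
\begin{equation}\label{lambda}
\lambda=O\bigl((\log\log w)^2\bigr).
\end{equation}
A DFT now costs $O(\lambda\log w)$. Our aim is to remove the factor $\lambda$.

By a \emph{chirp transform} of size $n$ we mean a matrix $(e(\alpha jk))_{0\le j,k<n}$ with fixed real $\alpha$. This includes the DFT and, up to scaling, its inverse. Since $2jk=j^2+k^2-(j-k)^2$, it reduces to three diagonal matrices, one DFT and one inverse DFT of any length $N\ge2n$ \cite{Blue}. The inverse DFT is obtained from the DFT by conjugation and scaling. So it is enough to treat the DFT of one convenient length.

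Let the data be bounded by $2^\beta$ and the admissible error be $2^{-\beta}$, where $\log w\le\beta\le(\log w)^{O(1)}$ and $n\beta=O(w)$. Choose a power of two $d\ge2$ of order $(\log\log w)^2$ and put $\eta=1/d$. Choose powers of two $t_1,\dots,t_d$, equal up to a factor $2$, whose product $T$ satisfies $T\ge8n$ and $T=\Theta(w/\beta)$. Each $t_i$ exceeds any fixed power of $\log w$. We put
\begin{equation}
m_i=(1-\eta)t_i,\qquad N=m_1\cdots m_d\ge T/4\ge2n .
\end{equation}
Write the input index $j$ and the output index $k$ in the form
\[
j=j_1+m_1j_2+m_1m_2j_3+\cdots,\qquad k=k_d+m_dk_{d-1}+m_dm_{d-1}k_{d-2}+\cdots,
\]
with $0\le j_i,k_i<m_i$, and let $G(\theta_1,\dots,\theta_d)=\sum_jf_j\,e(j_1\theta_1+\dots+j_d\theta_d)$. Reducing $k/(m_i\cdots m_d)$ modulo $1$, we find
\begin{equation}\label{curve}
\sum_jf_j\,e(jk/N)=G(\theta_1,\dots,\theta_d),\qquad\theta_i=\frac{k_i+\theta_{i+1}}{m_i},\quad\theta_{d+1}=0 .
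\end{equation}
We compute $G$ on a regular grid, and then interpolate it at these points.

\medskip\noindent\textit{The regular grid.} Route the $f_j$ into a $t_1\times\dots\times t_d$ array of cells, padded with zeros. The values $G(a_1/t_1,\dots,a_d/t_d)$ are given by the tensor product of $d$ DFTs. As in the vector-radix algorithm \cite{VR}, we execute the $r$-th stages of all $d$ transforms together: first the butterflies in every direction, and then the tensor product of the $d$ diagonal matrices. The latter is a \emph{single} diagonal matrix. There are $\log T$ layers of butterflies, but at most $1+(\log T)/d$ diagonal matrices. With the final routing, the cost is
\begin{equation}
O\bigl(\log w+\lambda(1+d^{-1}\log w)\bigr)=O(\log w).
\end{equation}

\noindent\textit{Interpolation.} We treat the directions in the order $i=d,d-1,\dots,1$. Before step $i$ the cell
\[
\bigl(a_1,\dots,a_i,\lfloor t_{i+1}\theta_{i+1}\rfloor,\dots,\lfloor t_d\theta_d\rfloor\bigr)
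\]
holds an approximation of $G(a_1/t_1,\dots,a_i/t_i,\theta_{i+1},\dots,\theta_d)$, for every choice of $k_{i+1},\dots,k_d$. The unused cells are zero. Each occupied line in direction $i$ thus holds $t_i$ equidistant samples of a trigonometric polynomial with frequencies in $[0,(1-\eta)t_i]$. By \eqref{curve}, the required points $u=t_i\theta_i$ on this line form an arithmetic progression with difference $\rho=1/(1-\eta)>1$. The value at $u$ will be stored in the cell $\lfloor u\rfloor$, and these cells are distinct.

Take a power of two $K=\Theta(d\beta)$ and cut every line into blocks of $K$ cells. A block contains at most $K$ required points $u_0+r\rho$, $r=0,1,\dots$. Two cyclic shifts of the lines, of cost $O(1)$, supply each block with copies of its two neighbours. Denote these $3K$ samples by $v_a$. By \eqref{interp} and \eqref{short}, the value at $u_0+r\rho$ is approximated by
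\begin{equation}\label{two}
\frac1{4K}\sum_{|q|<8K}e\Bigl(\frac{qr\rho}{4K}\Bigr)\,\hat\kappa\Bigl(\frac q{4K}\Bigr)e\Bigl(\frac{qu_0}{4K}\Bigr)\sum_ae\Bigl(-\frac{qa}{4K}\Bigr)v_a .
\end{equation}
For exact samples the error is $O(K\delta\sum_j|f_j|)$.

Formula \eqref{two} consists of two chirp transforms of size $16K$ and of diagonal factors. These factors depend on the block, but not on the data. We evaluate the formula in all blocks at once by radix-2 transforms of length $32K$, and put the results in their cells by Lemma~\ref{route}(a). This requires a register longer by a constant factor. The extra space is free again after the step, so these factors do not accumulate. One direction costs $O(\lambda\log K)$, and all of them together cost $O((\log\log w)^5)$.

The product of the norms of all stages is $TK^{O(d)}=w^{O(1)}$. Hence fields of $O(\beta)$ bits suffice. The interpolation errors are amplified by at most the same factor. Since $\delta=\exp(-\pi K/(2d))$, their sum is below $2^{-\beta-1}$ if $K/(d\beta)$ is a large enough constant. We have proved the following.

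\begin{proposition}\label{dft}
Let $\log w\le\beta\le(\log w)^{O(1)}$ and $n\beta=O(w)$. A chirp transform of $n$ fixed-point numbers of modulus at most $2^\beta$ can be computed with error at most $2^{-\beta}$ at the cost $O(\log w)$.
\end{proposition}

The multiplication algorithm reads as follows.
\begin{tabbing}
00000\=000\=000\=\kill
\>\textit{1.}\>Mult($X,Y$)\{\\
\>\textit{2.}\>\>route the $b$-bit digits of $X$ and $Y$ into fields;\\
\>\textit{3.}\>\>transform both sequences by Proposition~\ref{dft};\\
\>\textit{4.}\>\>multiply the fields pointwise;\\
\>\textit{5.}\>\>transform back and round to integers $c_j$;\\
\>\textit{6.}\>\>\textbf{return} $\sum_jc_j2^{bj}$, computed by Lemma~\ref{carry}; \}
\end{tabbing}
Line \textit{4} costs $O(\lambda)$, and every other line costs $O(\log w)$.

\begin{theorem}\label{th-mult}
The full product of two $w$-bit integers can be computed by $O(\log w)$ additions, subtractions, fixed shifts and bitwise instructions on $w$-bit words, with constants depending only on $w$.
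\end{theorem}

\section{Conversion to residues and back}
\label{crt}

The usual conversion runs through a tree of products of the moduli, with long multiplications at every level \cite{BM}. We can afford only a bounded number of long multiplications. We shall therefore postpone all carries, which turns the whole tree into one fixed matrix, and apply that matrix by local interpolation.

Let $\Lambda$ be a power of two with $2\log w\le\Lambda<4\log w$. We consider integers $0\le X<2^n$, where $2\le n\le w/\Lambda^{C_1}$ and $C_1$ is a sufficiently large constant. Let $r=\Lambda^h$ be the least power of $\Lambda$ with $r\ge n$. Then $h=O(\log w/\log\Lambda)$. Let $q_0,\dots,q_{r-1}$ be the first $r$ odd primes. They are less than $w^2\le2^\Lambda$, and their product $M$ exceeds $2^n$.

Place these primes at the leaves of a complete $\Lambda$-ary tree. The nodes of height $l$ are numbered $0,\dots,V_l-1$, where $V_l=\Lambda^{h-l}$. The children of a node $v$ of height $l+1$ have the numbers $\gamma V_{l+1}+v$, $0\le\gamma<\Lambda$. Let $M_v$ be the product of the primes below $v$. For a child $c$ of $v$, let $P_c(z)$ be the polynomial with coefficients $0$ and $1$ such that $P_c(2)=M_v/M_c$.

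For a leaf $i$ below a node $v$ of height $l$, let $E_{i,v}$ be the product of the $P_c$ along the path from $i$ to $v$, with $v$ excluded. Then
\begin{equation}\label{E}
E_{i,v}(2)=M_v/q_i,\qquad\deg E_{i,v}<\Lambda^{l+1},\qquad\|E_{i,v}\|_1\le w^l\le2^{\Lambda^2}.
\end{equation}
The last bound is the important one: although no carry has been propagated, the coefficients are short. Let $E$ be the $2\Lambda r\times r$ matrix whose $i$-th column lists the coefficients of $E_{i,\mathrm{root}}$.

\medskip\noindent\textit{Factorization of $E$.} Given a vector $(a_i)$, put $S_v=\sum_ia_iE_{i,v}$, the sum being over the leaves below $v$. Then $S_v=\sum_cP_cS_c$, where $c$ runs over the children of $v$. We represent the polynomials of height $l$ by their values at the roots of unity of order $t_l=2\Lambda^{l+1}$. The value $S_v(e(k/t_l))$ is stored in the cell $kV_l+v$, so every level uses $2\Lambda r$ cells.

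Apply \eqref{interp} with $\eta=\frac12$ and $K=\Lambda^3$, so that $\delta\le2^{-\Lambda^3}$. For $z=e(k'/t_{l+1})$ we get
\begin{equation}\label{level}
S_v(z)\approx\sum_cP_c(z)\sum_{|k-k'/\Lambda|\le K}\kappa(k'/\Lambda-k)\,S_c\bigl(e(k/t_l)\bigr),
\end{equation}
with error at most $3\delta w\sum_c\|S_c\|_1$. Denote the matrix on the right by $A_{l+1}$. Let $A_0$ copy $a_i$ from the cell $i$ to the cells $kr+i$, $0\le k<2\Lambda$. The absolute row and column sums of these matrices are $O(\Lambda Kw)$, hence at most $2^\Lambda$. Applying \eqref{level} to the unit vectors $(a_i)$ and using \eqref{E}, we conclude that
\begin{equation}\label{factor}
E=F^{-1}A_h\cdots A_1A_0+\bigl(\text{entries of modulus at most }2^{-\Lambda^3+O(\Lambda^2)}\bigr),
\end{equation}
where $F$ is the DFT of length $2\Lambda r$.

\medskip\noindent\textit{Cost of one factor.} Put $V=V_{l+1}$ and $B=2\Lambda K$. In \eqref{level} the output lies in the cell $k'V+v$, and the inputs lie in the cells $(\Lambda k+\gamma)V+v$. So $A_{l+1}$ connects only cells whose numbers differ, modulo $2\Lambda r$, by $jV$ with $|j|\le B$. The same holds for $A_0$ with $V=r$, and for all the transposed matrices.

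To apply such a matrix, form two further copies of the array, rotated by $\pm BV$ cells. Group together the cells whose numbers differ only in the binary digits of weights $V,2V,\dots,BV/2$. (If $BV>2\Lambda r$, a group is a whole residue class modulo $V$.) The outputs in a group depend only on the contents of this group in the three copies, and these positions form a fibre.

We work with numbers of $O(\Lambda^3)$ bits, which is enough by the above bounds on the norms. In each fibre we then have to compute at most $B$ fixed linear combinations of at most $3B$ such numbers. This is a circuit of depth $O(\log\Lambda)$ with $\Lambda^{O(1)}$ inputs and outputs. We give each cell $\Lambda^{C_0}$ bits, with $C_0$ so large that Lemma~\ref{route}(b) applies. The array fits in a register if $C_1\ge C_0+3$.

Each factor therefore costs $O(\log\Lambda)$, and all $h+1$ factors cost $O(\log w)$. The symmetric matrix $F^{-1}$ is applied by routing and Proposition~\ref{dft}. Thus both $E$ and $E^{T}$ can be applied to vectors bounded by $2^\Lambda$, with error $2^{-\Lambda^3+O(\Lambda^2)}$, at the cost $O(\log w)$.

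\medskip\noindent\textit{From residues to binary.} In the cell $i$ compute $a_i=X(M/q_i)^{-1}\bmod q_i$ by Lemma~\ref{route}(b). Apply $E$ and round. This gives exactly the coefficients of $S_{\rm root}$, which are non-negative integers of $O(\Lambda^2)$ bits. Lemma~\ref{carry} with $b=1$ yields
\[
S_{\rm root}(2)=\sum_ia_iM/q_i\equiv X\pmod M .
\]
This number is less than $rM$. We reduce it modulo $M$ by two calls of \textit{Mult}, one with a precomputed reciprocal of $M$ and one with $M$, and a conditional subtraction.

\medskip\noindent\textit{From binary to residues.} As in scaled remainder trees \cite{Bern}, we work with fractional parts. Put $J=3\Lambda r+\Lambda^3$ and compute $Y=X\lfloor2^J/M\rfloor2^{-J}$ by \textit{Mult}. Then $0\le X/M-Y<2^{-2\Lambda r-\Lambda^3}$. For $0\le k<2\Lambda r$, let $\tau_k$ be the fractional part of $2^kY$, truncated to $\Lambda^3$ bits. All the $\tau_k$ are formed by making $\Lambda^3$ copies of $Y$ by doubling and then routing.

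Modulo $1$, the number $\tau_k$ differs from $2^kX/M$ by at most $2^{1-\Lambda^3}$. The matrix $E$ has integer entries, so \eqref{E} implies
\[
(E^T\tau)_i\equiv\frac{M}{q_i}\cdot\frac XM=\frac X{q_i}\pmod 1
\]
up to an error of at most $2^{1+\Lambda^2-\Lambda^3}$. Multiplying the computed value by $q_i$, rounding and reducing modulo $q_i$, we obtain $X\bmod q_i$. These last operations cost $O(\log\Lambda)$ by Lemma~\ref{route}(b). We have proved the following.

\begin{proposition}\label{rns}
There is a constant $C_1$ such that, for $n\le w/\Lambda^{C_1}$, an $n$-bit integer can be converted to its residues modulo $q_0,\dots,q_{r-1}$, and back, at the cost $O(\log w)$.
\end{proposition}

\section{Algorithm \textit{Seed}}

We now construct an initial approximation with $k=\lfloor w/\log^Cw\rfloor$ correct bits, where $C\ge1$ is a large constant. Residues allow additions and multiplications, but no rounding. We therefore never round the iterates. Instead, each correction uses only as many bits of $x$ as it needs, which keeps the exact iterates short. A similar device for power series appears in \cite{BP}.

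We use Proposition~\ref{rns} for the word length $\lfloor w/\log w\rfloor$, with the corresponding $\Lambda=\Theta(\log w)$. By (P2), up to $\log w$ conversions can then run at the same time. Let $J$ be the least integer with $\Lambda^J\ge k+5$. For $1\le j\le J$, let $x_j$ be $x$ truncated to $\Lambda^j+4$ fractional bits.

For the reciprocal of $x\in[\frac12,1)$ we define
\begin{equation}\label{rec}
y_0=3-2x_1,\qquad y_j=y_{j-1}\sum_{i<\Lambda}(1-x_jy_{j-1})^i,
\end{equation}
and we measure the error by $\psi_j(\xi)=1-\xi y_j$. For the square root of $x\in[1,4)$ we use Heron's method of order $\Lambda$, with separate numerator and denominator:
\begin{equation}\label{heron}
a_0=3,\quad b_0=2,\qquad a_j\pm b_j\sqrt{x_j}=\bigl(a_{j-1}\pm b_{j-1}\sqrt{x_j}\bigr)^\Lambda .
\end{equation}
Thus $a_j$ and $b_j$ are polynomials in $a_{j-1},b_{j-1},x_j$ with positive integer coefficients. Here we put $\psi_j(\xi)=(a_j-b_j\sqrt\xi)/(a_j+b_j\sqrt\xi)$. In both cases
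\[
|\psi_0(x_1)|\le\tfrac14,\qquad\psi_j(x_j)=\psi_{j-1}(x_j)^\Lambda .
\]
Moreover, $|\psi_j'|\le4$. In the first case this follows from $|\psi_j(x_j)|\le1$, and in the second case $|\psi_j'(\xi)|\le1/(4\xi)$. By induction on $j$,
\begin{equation}\label{conv}
|\psi_j(\xi)|\le2^{-\Lambda^j-\Lambda}+4\cdot2^{-\Lambda^j-4}\le2^{-\Lambda^j-1}\qquad(x_j\le\xi\le x).
\end{equation}
In particular, $|\psi_J(x)|\le2^{-k-6}$.

Next we bound the lengths of the iterates. Both recurrences have degree at most $\Lambda$ in the previous iterates and at most $\Lambda$ in $x_j$. Since $x_j$ has at most $2\Lambda^j$ fractional bits, the $j$-th iterates have at most $s_j$ fractional bits, where
\begin{equation}
s_0=2\Lambda,\qquad s_j=\Lambda s_{j-1}+2\Lambda^{j+1}=2(j+1)\Lambda^{j+1}.
\end{equation}
Also $0<y_j<4$ and $4(a_j+b_j)\le(4(a_{j-1}+b_{j-1}))^\Lambda$, so that $a_j+b_j\le20^{\Lambda^j}$. Therefore $2^{s_J}y_J$, $2^{s_J}a_J$ and $2^{s_J}b_J$ are positive integers of $O(\Lambda^3k)$ bits. For large $C$ they lie within the range of Proposition~\ref{rns}.

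The primes $q_i$ are odd, so dyadic fractions have well-defined residues. One step of \eqref{rec} or \eqref{heron} modulo $q_i$ is a circuit of depth $O(\log\Lambda)$ on $O(\Lambda)$ bits \cite{BCH}. By Lemma~\ref{route}(b), it costs $O(\log\Lambda)$ for all primes together, in cells of $\Lambda^{O(1)}$ bits which fit in a register if $C$ is large. All $J$ steps cost $O(J\log\Lambda)=O(\log w)$. We arrive at the following algorithm.
\begin{tabbing}
00000\=000\=000\=\kill
\>\textit{1.}\>Seed($x$)\{\\
\>\textit{2.}\>\>convert $x_1,\dots,x_J$ to residues, side by side;\\
\>\textit{3.}\>\>run \eqref{heron} modulo all the primes;\\
\>\textit{4.}\>\>convert $a_J$ and $b_J$ to binary;\\
\>\textit{5.}\>\>scale both by a power of two to $a,b$ with $a\in[\frac12,1)$;\\
\>\textit{6.}\>\>compute $y\approx1/a$ as in lines \textit{2}--\textit{4}, using \eqref{rec};\\
\>\textit{7.}\>\>\textbf{return} Mult($b,y$); \}
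\end{tabbing}
Line \textit{5} is a binary search with $O(\log w)$ conditional shifts by fixed distances. Since $\sqrt x\,b/a=(1-\psi_J(x))/(1+\psi_J(x))$, the relative error of the result is below $2^{-k-3}$ by \eqref{conv}. Line \textit{6} alone, after scaling, gives $1/x$ with the same accuracy. Finally we subtract $2^{-k-3}$ and round down, which makes the error one-sided.

\begin{proposition}\label{seed}
There is a constant $C\ge1$ with the following property. Let $k=\lfloor w/\log^Cw\rfloor$, $\nu\in\{1,2\}$, and let $x\in[1,4)$ have $O(w)$ bits. At the cost $O(\log w)$ one can compute a number $y$ with $k+2$ fractional bits such that
\begin{equation}\label{inv}
0\le x^{-1/\nu}-y\le2^{-k}.
\end{equation}
\end{proposition}

\section{Algorithm \textit{ShiftInvSqrt}}

It remains to increase the precision by a power of $\log w$. Following Reif and Tate \cite{RT}, we use corrections of high order and adapt the order to the free space in the register.

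Suppose that \eqref{inv} holds for some large $k$. Then $\rho=1-xy^\nu$ satisfies $0\le\rho\le2^{2-k}$, and
\[
x^{-1/\nu}=y\sum_{i\ge0}c_i\rho^i,\qquad c_i=1\ \ (\nu=1),\qquad c_i=4^{-i}\binom{2i}{i}\ \ (\nu=2).
\]
Let $D\ge2$ and let $\tilde\rho$ be $\rho$ truncated to $Dk$ fractional bits. Put $k'=D(k-2)-2$. The \emph{correction of order $D$} is
\begin{equation}\label{corr}
y'=y\sum_{i<D}c_i\tilde\rho^{\,i},\quad\text{rounded down to $k'+2$ fractional bits.}
\end{equation}
The tail of the series, the truncation of $\rho$ and the final rounding give
\[
0\le x^{-1/\nu}-y'\le2^{1-D(k-2)}+2^{2-Dk}+2^{-k'-2}\le2^{-k'} .
\]
So \eqref{inv} holds again, and $k'\ge\frac34Dk\ge\sqrt D\,k$.

We claim that this correction costs $O(\log w)$ whenever
\begin{equation}\label{space}
D^3k=O(w),\qquad D=O(\sqrt{\log w}).
\end{equation}
The number $\rho$ is obtained by \textit{Mult}. Put $b=\lceil\log w\rceil$ and write $\tilde\rho=R(2^{-b})$, where the coefficients of the polynomial $R$ are the $b$-bit digits of $\tilde\rho$. The polynomial $Q=4^D\sum_{i<D}c_iR^i$ has non-negative integer coefficients, degree $O(D^2k/b)$, and $\|Q\|_1\le2^{O(Db)}$.

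We compute $Q$ by one DFT of $R$, Horner's rule in every field, an inverse DFT and rounding. Horner's rule amplifies errors at most $2^{O(Db)}$ times, so fields of $O(Db)$ bits suffice. Their total length is $O(D^3k)$, and Proposition~\ref{dft} applies. By \eqref{lambda}, Horner's rule costs $O(D\lambda)=o(\log w)$. Lemma~\ref{carry}, applied to the reversed coefficients, gives $Q(2^{-b})$. One more call of \textit{Mult} gives $y'$, which proves the claim.

Now let $p\le w$ be the required precision. A long word can imitate a shorter one, so we may assume $w\le\lceil p\log p\rceil$. Then $\log w=\Theta(\log p)$. Put $s=w/k$ and $\gamma=1/(4C+4)$. After \textit{Seed} we have $s\le\log^{C+1}w$. As long as $k<p/2$, we apply \eqref{corr} with $D=\lceil s^{2\gamma}\rceil\ge2$. This order satisfies \eqref{space}, and the new value of $s$ is at most $s^{1-\gamma}$. After $j$ corrections,
\[
\log s\le(1-\gamma)^j(C+1)\log\log w .
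\]
We stop when $s\le2w/p$. Three more corrections of order $2$ then give $k\ge p+4$.

To round $x^{-1/2}\in(\frac12,1]$, put $u=\lfloor2^{p+1}y\rfloor$. The integer part of $2^{p+1}x^{-1/2}$ is $u$ or $u+1$. Comparing $xu^2$ and $x(u+1)^2$ with $4^{p+1}$ decides which, and also whether the value is an integer. This determines the rounded result in each of the standard rounding modes. The square root $x\cdot x^{-1/2}$ and the quotient $a\cdot x^{-1}$ are rounded by analogous comparisons. The complete algorithm is the following.
\begin{tabbing}
00000\=000\=000\=\kill
\>\textit{1.}\>ShiftInvSqrt($x$)\{\\
\>\textit{2.}\>\>$y$ = Seed($x$);\\
\>\textit{3.}\>\>\textbf{while} $k<p/2$, apply \eqref{corr} with $D=\lceil(w/k)^{2\gamma}\rceil$;\\
\>\textit{4.}\>\>apply \eqref{corr} three times with $D=2$;\\
\>\textit{5.}\>\>\textbf{return} the result rounded by exact comparisons; \}
\end{tabbing}
The values of $k$ and $D$ do not depend on $x$, so the loop is unrolled in advance. A positive normal floating-point argument is reduced to $[1,4)$ by $O(1)$ instructions on its exponent. Counting the corrections, we obtain our main result, in which $\log^+z=\max(0,\log z)$.

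\begin{theorem}\label{th-main}
Let $w\ge p$, and let $x,a\in[1,4)$ have $p$-bit significands. The values $1/\sqrt x$, $\sqrt x$ and $a/x$, correctly rounded to $p$ bits, can be computed by
\begin{equation}
O\Bigl(\log p\cdot\Bigl(1+\log^+\frac{\log\log p}{\log(2w/p)}\Bigr)\Bigr)
\end{equation}
additions, subtractions, fixed shifts and bitwise instructions on $w$-bit words, with constants depending only on $p$ and $w$. This is $O(\log p)$ if $w\ge p\log^\varepsilon p$ for a fixed $\varepsilon>0$, and $O(\log p\log\log\log p)$ in all cases.
\end{theorem}

\section{A lower bound}

We show that no choice of constants, and no word length, gives a smaller order than $\log p$. As in the lower bound for multiplication in \cite{BMM}, we use the fact that few shifts produce few displacements.

Let $f\in C^2[1,2]$ with $f''\ne0$ everywhere. Consider a program of length $t\ge1$ whose input word holds, in consecutive positions, the $p$ fractional bits of $x\in[1,2)$. The other input bits are fixed. Suppose that a fixed affine function of the output word differs from $f(x)$ by at most $2^{-p}$ for every such $x$. This covers fixed-point output, and also floating-point output within one closed binade.

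Put $L=t2^t+1$. If $L>p$, the estimate $p=O(t4^t)$, which we are going to prove, is immediate. Otherwise write
\[
x=1+u2^{-L}+\xi,\qquad0\le u<2^L,\quad0\le\xi<2^{-L},
\]
where $u$ is an integer and $\xi$ is a multiple of $2^{-p}$. Let $U_0$ be the set of positions of the bits of $u$. If instruction $i$ is a shift by the signed distance $s$, put $U_i=U_{i-1}\cup(U_{i-1}+s)$. Otherwise put $U_i=U_{i-1}$. Then $U_i$ is a union of at most $2^t$ intervals of length $L$.

For every addition or subtraction, record the carry or borrow leaving the upper end of each interval of the current $U_i$. The whole record has at most $t2^t$ bits. We claim that $\xi$ and the record determine all bits of the $i$-th result outside $U_i$. This follows by induction. It is clear for bitwise instructions and shifts. In an addition or subtraction, a maximal run of positions outside $U_i$ starts at position zero or just above one of the intervals. Its incoming carry is therefore known, and so are the operand bits in the run.

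There are more values of $u$ than records. Hence for every $\xi$ there are $u\ne u'$ whose outputs agree outside $U_t$. The difference $\Delta$ of the two approximations belongs to a fixed set of at most $3^{2^tL}$ numbers, and
\begin{equation}\label{diff}
\bigl|f(1+u2^{-L}+\xi)-f(1+u'2^{-L}+\xi)-\Delta\bigr|\le2^{1-p}.
\end{equation}
For fixed $u,u',\Delta$, the expression inside the modulus is monotone in $\xi$. Its derivative has modulus at least $2^{-L}\min|f''|$. So \eqref{diff} holds for only $O(2^L)$ of the $2^{p-L}$ admissible values of $\xi$. Consequently
\[
2^{p-L}\le4^L\cdot3^{2^tL}\cdot O(2^L),
\]
which gives $p=O(2^tL)=O(t4^t)$.

\begin{theorem}\label{th-low}
Let $f\in C^2[1,2]$ have a nowhere vanishing second derivative. Every straight-line program of additions, subtractions, fixed shifts and bitwise instructions which approximates $f$ to within $2^{-p}$, in the above sense, has length at least
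\[
\tfrac12\log p-\tfrac12\log\log p-O(1).
\]
The implied constant depends only on $f$, not on the word length or on the constants of the program.
\end{theorem}

The theorem applies to $1/\sqrt x$, $\sqrt x$, $1/x$ and $x^2$. Thus Theorem~\ref{th-mult} is optimal up to a constant factor, and so is Theorem~\ref{th-main} for $w\ge p\log^\varepsilon p$.

\section{Conclusions}

We have determined the order of the number of additions, shifts and bitwise instructions needed for the correctly rounded inverse square root, square root and quotient, when precomputed constants are allowed. It is $\Theta(\log p)$ on words of at least $p\log^\varepsilon p$ bits. For multiplication the order is $\Theta(\log w)$, with no additional room in the word. In these cases the cheap instructions and magic constants which provide only the first approximation in \textit{InvSqrt} can do the entire computation with logarithmically many instructions.

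When the significand fills the word, the cost of the inverse square root lies between $\Omega(\log p)$ and $O(\log p\log\log\log p)$, and we have not been able to close this gap. The extra factor comes only from line \textit{3} of \textit{ShiftInvSqrt}. We also stress that the constants hidden in our upper bounds are very large. The algorithms have not been implemented, and for the standard formats the codes of \cite{WMC,Day} remain the practical choice.

\end{document}
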